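# Recovery of the Multiplicity by Tensor Network Variational Inference for Singular Models in Standard Form

Claude

*Autonomous unpublished manuscript*

The log marginal likelihood of a singular model in standard form is $-\lambda\log n+(m-1)\log\log n+O(1)$, where $\lambda$ is the real log canonical threshold (RLCT) and $m$ is its multiplicity. Mean-field variational inference misses the second term. We determine how much of it can be recovered by tensor network families, which include mixtures and subtractive mixtures of product densities, tensor trains and Born machines. For any fixed standard form and any fixed signed or squared network, the optimal evidence lower bound is $-\lambda\log n+\kappa+O(1)$, uniformly in $n$ and in the bond dimensions. Here $\kappa$ is the weight of a Gomory–Hu tree on the $m$ coordinates that attain the RLCT, with each edge capped at $\log\log n$. For nonnegative networks the same formula holds on forests, and a forest packing formula holds whenever only those $m$ coordinates lie in several bonds. In particular, for $m\ge2$ a bounded variational gap takes order $(\log n)^{m-1}$ mixture components, but only order $\log n$ if negative weights are allowed.

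## 1. Introduction

Variational inference (VI) [1] estimates the normalizing constant of an unnormalized posterior $\gamma_n$ by maximizing the evidence lower bound

$$\mathrm{ELBO}_n(\rho)=\int\rho\log(\gamma_n/\rho)$$

over a family $\mathcal Q$ of densities. The *gap* between $\log\int\gamma_n$ and the optimal ELBO is the infimum over $\mathcal Q$ of the Kullback–Leibler (KL) divergence to the posterior.

For a singular model in standard form, Watanabe's expansion [2] reads

$$\log\int\gamma_n=-\lambda\log n+(m-1)\log\log n+O(1).\tag{1.1}$$

Bhattacharya et al. [3] proved that product densities attain the first term, and Wei and Lau [4] built normalizing flows on this observation. Plummer et al. [5] studied coordinate ascent for the standard form in every dimension and found no $\log\log n$ term in its ELBO. They asked whether richer families, such as semi-implicit ones, provably recover that term.

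An unrestricted family contains the posterior, so the substance of the question is how much dependence is needed, and between which coordinates. In this work we answer it for tensor network families [6–10]. Their dependence is carried by discrete indices, called bonds, of prescribed sizes. We compute the optimal ELBO up to a bounded error for every signed or squared network (Theorem 3.1), and for nonnegative networks that are forests or have no relay sites (Theorem 3.2). Each theorem consists of a lower bound on the gap, valid for arbitrary nonparametric cores, and a matching construction.

Several earlier results bear on ours. Jaakkola and Jordan [11] showed that mixing $\chi$ components improves on the best single component by at most $\log\chi$. Separations in expressive power between nonnegative, signed and squared models appear in [6, 7], and approximation bounds for Born machines in [10]. None of these concerns the multiplicity.

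The closest work mathematically is that of Vrana and Christandl [12], which extends a theorem of Strassen [13]. They use a positive semidefinite quadratic form in the bond indices to extract a diagonal tensor from a network, at a rate given by its *global* minimum cut. We borrow this device. In our problem their theorem gives $m-1$ times the smallest capped cut, which is suboptimal when the cuts are unequal. The main new ingredient is a single quadratic form that saturates all cuts of a Gomory–Hu tree simultaneously (Lemma 3.5).

Section 2 defines the families. Section 3 states the theorems and derives them from six lemmas, which are proved in the appendix. Section 4 gives examples, and Section 5 lists open questions.

## 2. Background

### 2.1. Problem Setup and Notation

Let $\mathbb N=\{0,1,\dots\}$. Fix $\mathrm k,\mathrm h\in\mathbb N^d$ with $\mathrm k\ne0$, and a positive continuous function $b$ on $[0,1]^d$. The standard form is

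$$\gamma_n(u)=b(u)\,u^{\mathrm h}\exp\{-nu^{2\mathrm k}\},\qquad u\in[0,1]^d.$$

Put $\lambda_j=(h_j+1)/(2k_j)\in(0,\infty]$ and $\lambda=\min_j\lambda_j$. The coordinates in $M=\{j:\lambda_j=\lambda\}$ are *critical*, and $m=|M|$. We allow any real $n\ge3$ and write

$$L=\log n,\qquad \ell=\log\log n.$$

Let $\pi$ be the product density proportional to $u^{\mathrm h}$. Uniformly in $\rho$ and $n$,

$$\mathrm{ELBO}_n(\rho)=-\mathrm{KL}(\rho\,\|\,\pi)-n\,\mathbb E_\rho U^{2\mathrm k}+O(1).\tag{2.1}$$

Following [3], we use the coordinates $X_j=-2k_j\log U_j$ for $k_j>0$. Under $\pi$ they are independent exponential variables with rates $\lambda_j$.

We write $H$ for discrete entropy and $I$ for mutual information. The letter $C$ denotes a constant that may change from line to line. It never depends on $n$, on $\rho$ or on the bond dimensions.

### 2.2. Tensor Network Families

A *network* consists of a finite set of *sites* $V\supseteq[d]$ and a finite family $E$ of *bonds*. Each bond is a subset of $V$ with at least two elements. Let $\partial v$ be the set of bonds containing $v$, and let $\delta(A)$ be the set of bonds meeting both $A$ and its complement.

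Bond $e$ has a dimension $\chi_e\in\{1,2,\dots\}$ and a weight $w_e=\log\chi_e$. We write $w(E')=\sum_{e\in E'}w_e$. A *network function* is

$$F(u)=\sum_{y\in\prod_e[\chi_e]}\ \prod_{v\in V}F_v(u_v,y_{\partial v}),\tag{2.2}$$

where the argument $u_v$ is absent for $v\notin[d]$. The functions $F_v$ are called *cores*, and they may depend on $n$. We study three families of probability densities.

- $\mathcal Q_+(\chi)$ consists of the densities $F$ with nonnegative integrable cores.
- $\mathcal Q_\pm(\chi)$ consists of the densities $F$ with real integrable cores.
- $\mathcal Q_{\rm sq}(\chi)$ consists of the densities $|F|^2$ with square-integrable cores. These are the Born machines. Our results hold for both real and complex cores.

When $\chi\equiv1$, all three equal the mean-field family. A single bond $[d]$ gives mixtures, signed mixtures and squared mixtures. A path gives tensor trains.

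## 3. The Optimal ELBO of a Tensor Network

### 3.1. Main Results

For distinct $i,j\in M$, define the capped minimum cut

$$c_{ij}=\min\Big\{\ell,\ \min_{A\subseteq V:\ i\in A,\ j\notin A}w(\delta(A))\Big\},$$

and let

$$\kappa(w,\ell)=\max_{\mathcal T}\sum_{ij\in\mathcal T}c_{ij},$$

where $\mathcal T$ ranges over all trees with vertex set $M$.

**Theorem 3.1.** *Fix a standard form and a network. There is a constant $C$ such that, for all $n\ge3$, all bond dimensions $\chi$, and $\mathcal Q\in\{\mathcal Q_\pm(\chi),\mathcal Q_{\rm sq}(\chi)\}$,*

$$\Big|\sup_{\rho\in\mathcal Q}\mathrm{ELBO}_n(\rho)+\lambda\log n-\kappa(w,\ell)\Big|\le C.\tag{3.1}$$

For a partition $\Pi$ of $M$, let $\delta(\Pi)$ be the set of bonds meeting at least two blocks, and put

$$\kappa_+(w,\ell)=\min_\Pi\big\{(m-|\Pi|)\,\ell+w(\delta(\Pi))\big\}.$$

A *relay* is a site outside $M$ that lies in at least two bonds.

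**Theorem 3.2.** *Fix a standard form and a network, and let $\mathcal Q=\mathcal Q_+(\chi)$.*

*(a) If the network has no relay, then (3.1) holds with $\kappa_+$ in place of $\kappa$.*

*(b) If the network is a forest, meaning an ordinary graph without cycles, then (3.1) holds as stated.*

For example, if $\chi_e=\lceil(\log n)^{a_e}\rceil$ with $a_e\ge0$, the coefficient $m-1$ in (1.1) is replaced by $\kappa(a,1)$ or $\kappa_+(a,1)$.

The proofs rest on the following picture. The posterior of $(X_i)_{i\in M}$ is spread over about $L^{m-1}$ unit cells along the simplex $\sum_iX_i=L$. A variational density must stay near this simplex, and it gains the logarithm of the number of cells that it covers. We first bound this number and then attain the bound.

### 3.2. Upper Bounds on the ELBO

Let $Z_j=\lfloor X_j\rfloor$. Write $Z_M=(Z_i)_{i\in M}$ for the vector of critical coordinates, and $Z(A)=\sum_{i\in A\cap M}Z_i$ for a partial sum.

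**Lemma 3.1.** *For every density $\rho$ with finite ELBO there is $\sigma\ge0$ such that, under $\rho$,*

$$H(Z(M))\le\sigma,\qquad H(Z(A))\le\ell+\sigma\ \text{ for all }A,$$

*and*

$$\mathrm{ELBO}_n(\rho)\le-\lambda L+H(Z_M)-m\sigma+C.$$

The next bound is standard. For squared networks it is a case of Holevo's bound [14].

**Lemma 3.2.** *If $U$ has a density in $\mathcal Q_\pm(\chi)\cup\mathcal Q_{\rm sq}(\chi)$, then $I(U_{[d]\cap A};U_{[d]\setminus A})\le w(\delta(A))$ for all $A\subseteq V$.*

To incorporate the cap, form the *extended network*. For each $i\in M$, add a site $i^*$ and a *pendant* bond $\{i,i^*\}$ of weight $\ell$. The minimum weight of a cut between $i^*$ and $j^*$ is then $c_{ij}$. We use the theorem of Gomory and Hu [15] in the following form.

**Lemma 3.3.** *There are a tree $\mathcal T$ on $M$ and a partition $(W_i)_{i\in M}$ of the extended site set, with $i^*\in W_i$, having the following property. For an edge $\tau=ij$ of $\mathcal T$, let $A_\tau$ be the union of the parts on one side of $\tau$. Then $\delta(A_\tau)$ has weight $c_\tau:=c_{ij}$. Moreover, $\sum_\tau c_\tau=\kappa(w,\ell)$.*

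*Proof of the upper bounds in Theorems 3.1 and 3.2.* Let $\rho\in\mathcal Q_\pm\cup\mathcal Q_{\rm sq}$ have finite ELBO. Since $Z(A)=Z(M)-Z(V\setminus A)$, Lemmas 3.1 and 3.2 give

$$H(Z(A))\le I\big(Z(A);Z(V\setminus A)\big)+H(Z(M))\le w(\delta(A))+\sigma.\tag{3.2}$$

Let $S_\tau=\sum_{i:\,i^*\in A_\tau}Z_i$. We claim that $H(S_\tau)\le c_\tau+\sigma$. If $\delta(A_\tau)$ contains a pendant bond, then $c_\tau\ge\ell$ and Lemma 3.1 applies. Otherwise $S_\tau=Z(A_\tau\cap V)$ and (3.2) applies.

Each $Z_i$ equals $Z(M)$ minus the sums over the components of $\mathcal T-i$. Thus $Z(M)$ and the $m-1$ variables $S_\tau$ determine $Z_M$, and $H(Z_M)\le\kappa+m\sigma$. Lemma 3.1 now gives the upper bound in Theorem 3.1. The upper bound in Theorem 3.2(b) follows because $\mathcal Q_+\subseteq\mathcal Q_\pm$.

For Theorem 3.2(a), fix a partition $\Pi$ of $M$ and extend it to $V$ as follows. Place all noncritical sites of a bond in one block, chosen to meet that bond if some block does. Place isolated sites anywhere. This is consistent because there is no relay, and it creates no new crossing bonds.

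With nonnegative cores, the summand in (2.2) is the joint density of a pair $(U,Y)$. Given $Y'=Y_{\delta(\Pi)}$, the blocks are independent. Adding an independent variable does not decrease entropy, so every block $B$ satisfies

$$H(Z(B)\mid Y')\le H(Z(M)\mid Y')\le\sigma.$$

The block sums and $m-|\Pi|$ individual coordinates determine $Z_M$. Therefore

$$H(Z_M)\le w(\delta(\Pi))+|\Pi|\sigma+(m-|\Pi|)(\ell+\sigma).$$

Minimize over $\Pi$ and apply Lemma 3.1. □

### 3.3. Matching Constructions

An *$R$-code* is a nonempty finite set $\mathcal C\subset[0,R-1]^M$ with two properties:

- the sum $\sum_iz_i$ is constant on $\mathcal C$;
- distinct elements of each alphabet $\mathcal A_i=\{z_i:z\in\mathcal C\}$ differ by at least one.

A *network tensor* is defined as in (2.2), except that site $i\in M$ has an argument in a finite alphabet and the other sites have none. Regard $1_{\mathcal C}$ as a tensor on $\prod_i\mathcal A_i$. The code is *positive* if $1_{\mathcal C}$ is a network tensor with nonnegative cores. It is *approximable* if $1_{\mathcal C}$ is a limit of entrywise nonnegative network tensors with real cores. Both notions refer to given upper bounds on the bond dimensions.

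If $\mathcal C$ is an $R$-code and $\mathcal C'$ is an $R'$-code, their *product*

$$\{z+Rz':z\in\mathcal C,\ z'\in\mathcal C'\}$$

is an $RR'$-code. Since $z_i+Rz_i'$ determines $(z_i,z_i')$, its indicator is $1_{\mathcal C}\otimes1_{\mathcal C'}$. Products therefore preserve positivity and approximability, and they multiply sizes and bond dimensions.

**Lemma 3.4.** *Let $\mathcal C$ be an $R$-code with $R-1\le L/m$. If it is approximable with dimensions $\chi$, then the optimal ELBO over each of $\mathcal Q_\pm(\chi)$ and $\mathcal Q_{\rm sq}(\chi)$ is at least $-\lambda L+\log|\mathcal C|-C$. If it is positive, the same holds for $\mathcal Q_+(\chi)$.*

We first build codes when $(w,\ell)$ is replaced by an integer vector $(a,T)$. In the extended network, replace each $e\in E$ by $a_e$ parallel copies and each pendant bond by $T$ copies. Let $\hat E$ be the resulting set of *unit bonds*, and let $D_i$ be the set of the $T$ unit bonds at $i^*$.

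**Lemma 3.5.** *Let $a\in\mathbb N^E$ and let $T\ge1$ be an integer. There is a positive semidefinite quadratic form $Q$ on $\mathbb R^{\hat E}$, with rational coefficients and kernel $K$, such that:*

1. *$Q$ is a sum of quadratic forms, possibly indefinite, each involving only the unit bonds at one site;*
2. *$\dim K=mT-\kappa(a,T)$;*
3. *for every $i\in M$, the restriction $y\mapsto y_{D_i}$ maps $K$ onto $\mathbb R^{D_i}$.*

The first property lets the cores confine the bond indices to $K$. A signed sum over $K$ then imposes $\dim K$ linear equations on $mT$ integer variables, which leaves $\kappa(a,T)$ degrees of freedom. The third property allows these equations to be compressed into one constant sum without merging letters. This yields the first assertion of the next lemma.

**Lemma 3.6.** *Let $a\in\mathbb N^E$ and let $T\in\mathbb N$ be even. There is $C=C(a,T)$ such that for every integer $q\ge1$ there are $(Cq)^T$-codes of the following kinds, with bond dimensions at most $(Cq)^{a_e}$:*

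1. *an approximable code of size at least $q^{\kappa(a,T)}/C$;*
2. *a positive code of size at least $q^{\kappa_+(a,T)}/C$;*
3. *if the network is a forest, a positive code of size at least $q^{\kappa(a,T)}/C$.*

*Proof of the lower bounds in Theorems 3.1 and 3.2.* Let $f$ be $\kappa$ or $\kappa_+$, as appropriate. It is built from finitely many integer linear forms by sums, minima and maxima. Hence it is Lipschitz, and the nonnegative orthant is a finite union of rational polyhedral cones on each of which $f$ is linear. For each cone, fix finitely many generators with even integer entries.

For a constant $C_0$ to be chosen, put $w'_e=(w_e-C_0)_+$ and $\ell'=(\ell-C_0)_+$. Using generators of a single cone, write

$$(w',\ell')=\sum_st_s\,(a^s,T^s),\qquad t_s>0.$$

Apply Lemma 3.6 to each $(a^s,T^s)$ with $q_s=\lceil e^{t_s}\rceil\le2e^{t_s}$, and take the product of the codes. An empty product is $\{0\}$. We obtain an $R$-code $\mathcal C$ with bond dimensions $\chi'$, where

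$$\log|\mathcal C|\ge f(w',\ell')-C,\qquad R\le C'e^{\ell'},\qquad\chi'_e\le C'e^{w'_e}.$$

The constant $C'\ge1$ does not depend on $C_0$. Because the generators are nonnegative, $R=1$ when $\ell'=0$, and $\chi_e'=1$ when $w'_e=0$.

Choose $C_0=\log(mC')$. Then $\chi'\le\chi$ and $R-1\le L/m$. Lemma 3.4 and the Lipschitz property of $f$ finish the proof. □

### 3.4. Consequences for the Variational Gap

**Corollary 3.1.** *Fix a standard form and a network, and let $\chi$ depend on $n$. The gap of $\mathcal Q_\pm$ or $\mathcal Q_{\rm sq}$ is bounded if and only if*

$$\prod_{e\in\delta(A)}\chi_e\gtrsim\log n\quad\text{for every }A\subseteq V\text{ that separates two critical sites.}$$

*If there is no relay, the gap of $\mathcal Q_+$ is bounded if and only if*

$$\prod_{e\in\delta(\Pi)}\chi_e\gtrsim(\log n)^{|\Pi|-1}\quad\text{for every partition }\Pi\text{ of }M.$$

*Proof.* By (1.1), the two gaps are $(m-1)\ell-\kappa$ and $(m-1)\ell-\kappa_+$ up to $O(1)$. The second assertion is then the definition of $\kappa_+$. For the first, assume $m\ge2$ and let $c_*=\min c_{ij}$. Every tree on $M$ crosses every cut that splits $M$, so

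$$\ell-c_*\le(m-1)\ell-\kappa\le(m-1)(\ell-c_*).\qquad\square$$

The theorems also cover the random posterior in resolved coordinates, which has the form $\gamma_n(u)\exp\{\sqrt n\,u^{\mathrm k}\xi_n(u)\}$ for an empirical process $\xi_n$ [2]. Indeed,

$$|\sqrt n\,u^{\mathrm k}\xi_n(u)|\le\tfrac12nu^{2\mathrm k}+\tfrac12\|\xi_n\|_\infty^2.$$

For $n\ge6$, comparison with $\gamma_{n/2}$ and $\gamma_{3n/2}$ gives both theorems with error $C+\|\xi_n\|_\infty^2/2$. This error is $O_P(1)$ whenever $\|\xi_n\|_\infty=O_P(1)$.

## 4. Examples

### 4.1. Standard Architectures

Let $V=[d]$ and $m=d\ge3$, as for $\gamma_n(u)=\exp\{-n(u_1\cdots u_m)^2\}$. Give every bond the same dimension $\chi=e^w$. Table 1 evaluates the two formulas.

| Network | $\kappa_+$ | $\kappa$ | Threshold for $\mathcal Q_+$ | Threshold for $\mathcal Q_\pm,\mathcal Q_{\rm sq}$ |
|---|---|---|---|---|
| Mixture | $\min\{w,(m-1)\ell\}$ | $(m-1)\min\{w,\ell\}$ | $(\log n)^{m-1}$ | $\log n$ |
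| Path | $(m-1)\min\{w,\ell\}$ | $(m-1)\min\{w,\ell\}$ | $\log n$ | $\log n$ |
| Ring | $\min\{mw,(m-1)\ell\}$ | $(m-1)\min\{2w,\ell\}$ | $(\log n)^{1-1/m}$ | $(\log n)^{1/2}$ |
| Complete graph | $\min\{\binom m2w,(m-1)\ell\}$ | $(m-1)\min\{(m-1)w,\ell\}$ | $(\log n)^{2/m}$ | $(\log n)^{1/(m-1)}$ |

Table 1: The gain over mean-field VI, up to $O(1)$, and the order of $\chi$ that is necessary and sufficient for a bounded gap. The first two rows hold for all $2\le m\le d$.

With $\log n$ components, an ordinary mixture recovers one of the $m-1$ missing units of $\log\log n$, whereas a signed mixture recovers all of them. On a forest, signs improve the ELBO by at most a constant.

For an example with unequal cuts, join two triangles by one bond, so that $m=6$, and suppose $2w\le\ell$. Then $\kappa=9w$ and $\kappa_+=7w$. The global minimum cut alone accounts for only $5w$.

### 4.2. Semi-Implicit VI

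Let $\rho(\cdot\mid\psi)$ be product densities, and let $\psi_1,\dots,\psi_\chi$ be independent draws from an arbitrary mixing distribution. The surrogate objective of Yin and Zhou [16] is

$$\mathcal L_\chi=\mathbb E\log\frac{\gamma_n(U)}{\chi^{-1}\sum_{s=1}^\chi\rho(U\mid\psi_s)},\qquad U\sim\rho(\cdot\mid\psi_1).$$

**Corollary 4.1.** *For a fixed standard form, the supremum of $\mathcal L_\chi$ over product conditionals and mixing distributions is*

$$-\lambda\log n+\min\{\log\chi,\ (m-1)\log\log n\}+O(1),$$

*uniformly in $n\ge3$ and $\chi$.*

*Proof.* By exchangeability, $\mathcal L_\chi$ is the expected ELBO of a random mixture of $\chi$ products, as noted in [17]. Theorem 3.2(a) gives the upper bound.

For the lower bound, take the positive code from Section 3.3 for a single bond. Discard points if necessary so that $|\mathcal C|\le\chi$. Let $\psi$ be uniform on $\mathcal C$, and let $\rho(\cdot\mid\psi)$ be $\pi$ conditioned on the cell of $\psi$, as defined in Appendix A.4. The cells are disjoint, and $N=\#\{s:\psi_s=\psi_1\}$ has mean at most $2\chi/|\mathcal C|$. By Jensen's inequality,

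$$\mathcal L_\chi\ge-\lambda L-C+\mathbb E\log(\chi/N)\ge-\lambda L-C+\log(|\mathcal C|/2).\qquad\square$$

## 5. Conclusion

For a fixed standard form and a fixed network, we have shown that:

1. Signed and squared networks recover an amount of the multiplicity term equal, up to $O(1)$, to the weight of a capped Gomory–Hu tree.
2. Nonnegative networks recover the same amount on forests, and recover $\kappa_+$ when there is no relay.

Three questions remain. First, for the other nonnegative networks our proofs only place the gain between $\kappa_+$ and $\kappa$, up to $O(1)$. Second, the theorems concern the supremum of the ELBO. The signed construction uses cancellation between large coefficients, and we do not know whether a stable algorithm attains it. Third, as in [3, 5], we work in the coordinates of the standard form. The optimal ELBO of a tensor network in the original coordinates of a general singular model is not determined here.

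## References

[1] D. M. Blei, A. Kucukelbir, and J. D. McAuliffe. Variational inference: A review for statisticians. *Journal of the American Statistical Association*, 112, 2017.

[2] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[3] A. Bhattacharya, D. Pati, and S. Plummer. Evidence bounds in singular models: probabilistic and variational perspectives. arXiv:2008.04537, 2020.

[4] S. Wei and E. Lau. Variational Bayesian neural networks via resolution of singularities. arXiv:2302.06035, 2023.

[5] S. Plummer, A. Bhattacharya, D. Pati, and Y. Yang. Asymptotic behavior of the coordinate ascent variational inference in singular models. In *Conference on Parsimony and Learning*, 2025.

[6] I. Glasser, R. Sweke, N. Pancotti, J. Eisert, and J. I. Cirac. Expressive power of tensor-network factorizations for probabilistic modeling. In *NeurIPS*, 2019.

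[7] L. Loconte et al. Subtractive mixture models via squaring: Representation and learning. In *ICLR*, 2024.

[8] T. Cui and S. Dolgov. Deep composition of tensor-trains using squared inverse Rosenblatt transports. *Foundations of Computational Mathematics*, 22, 2022.

[9] X. Tang, H. Chen, and L. Ying. Variational inference and density estimation with non-negative tensor of hierarchical Tucker format. arXiv:2606.23949, 2026.

[10] C. Li, Z. Tao, Y. Cong, J. Xu, and Q. Zhao. On the approximation complexity of matrix product operator (MPO) Born machines. arXiv:2605.11471, 2026.

[11] T. S. Jaakkola and M. I. Jordan. Improving the mean field approximation via the use of mixture distributions. In *Learning in Graphical Models*, 1998.

[12] P. Vrana and M. Christandl. Entanglement distillation from Greenberger–Horne–Zeilinger shares. *Communications in Mathematical Physics*, 352, 2017.

[13] V. Strassen. Relative bilinear complexity and matrix multiplication. *Journal für die reine und angewandte Mathematik*, 375/376, 1987.

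[14] A. S. Holevo. Bounds for the quantity of information transmitted by a quantum communication channel. *Problems of Information Transmission*, 9, 1973.

[15] R. E. Gomory and T. C. Hu. Multi-terminal network flows. *Journal of SIAM*, 9, 1961.

[16] M. Yin and M. Zhou. Semi-implicit variational inference. In *ICML*, 2018.

[17] D. Molchanov, V. Kharitonov, A. Sobolev, and D. Vetrov. Doubly semi-implicit variational inference. In *AISTATS*, 2019.

[18] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[19] N. Linial, L. Lovász, and A. Wigderson. Rubber bands, convex embeddings and graph connectivity. *Combinatorica*, 8, 1988.

[20] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani. Real interference alignment: Exploiting the potential of single antenna systems. *IEEE Transactions on Information Theory*, 60, 2014.

[21] A. Frank, T. Király, and M. Kriesell. On decomposing a hypergraph into $k$ connected sub-hypergraphs. *Discrete Applied Mathematics*, 131, 2003.

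[22] H. Perfect. Independence spaces and combinatorial problems. *Proceedings of the London Mathematical Society*, 19, 1969.

## A. Appendix

### A.1. Proof of Lemma 3.1

Let $J=\{j:k_j>0\}$. By (2.1), $\mathrm{KL}(\rho\|\pi)$ is finite. Each $Z_j$ has an exponential moment under $\pi$, so the Gibbs variational inequality shows that it has finite mean under $\rho$. Put

$$\Delta=\mathbb E|Z(M)-L|,\qquad\sigma=2+\log(2+\Delta).$$

The geometric law maximizes entropy for a given mean. Hence every $\mathbb N$-valued variable $W$ satisfies

$$H(W)\le1+\log(1+\mathbb EW).\tag{A.1}$$

Applying this to $|Z(M)-\lfloor L\rfloor|$, and adding $\log2$ for the sign, gives $H(Z(M))\le\sigma$. Also $1+\mathbb EZ(A)\le1+L+\Delta\le L(2+\Delta)$, which gives $H(Z(A))\le\ell+\sigma$.

Let $S=\sum_{j\in J}Z_j$ and $N=S-Z(M)$. Choose $\eta\in(0,\lambda]$ with $\lambda_j\ge\lambda+2\eta$ for all $j\in J\setminus M$. Since $\pi(Z_j=z)\le e^{-\lambda_jz}$, data processing yields

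$$\mathrm{KL}(\rho\|\pi)\ge\lambda\,\mathbb ES+2\eta\,\mathbb EN-H(Z_J).$$

By (A.1), $H(Z_J)\le H(Z_M)+\eta\,\mathbb EN+C$. Moreover $nU^{2\mathrm k}\ge e^{L-S-d}$. Thus (2.1) gives

$$\mathrm{ELBO}_n(\rho)\le-\lambda L+H(Z_M)-\mathbb E\big[\lambda(S-L)+e^{L-S-d}+\eta N\big]+C.$$

For all real $t$ we have $\lambda t+e^{-t-d}\ge\eta|t|-C$. Since $|S-L|+N\ge|Z(M)-L|$, the expectation is at least $\eta\Delta-C$. Finally, $\eta\Delta\ge m\sigma-C$. □

### A.2. Proof of Lemma 3.2

Write $u=(x,x')$ according to the cut, and let $r=\prod_{e\in\delta(A)}\chi_e$. Summing over the bonds outside $\delta(A)$ gives $F=\sum_{s\le r}f_s(x)g_s(x')$.

Suppose first that $\rho=F$. Mutual information is a supremum over finite partitions of the two spaces. For any such partitions, the matrix $(p_{\alpha\beta})$ of joint probabilities has rank at most $r$. Delete zero rows and columns, and set $B_{\alpha\beta}=p_{\alpha\beta}/\sqrt{p_{\alpha\cdot}p_{\cdot\beta}}$. By Cauchy–Schwarz, $B$ has operator norm at most one. Jensen's inequality bounds the mutual information of the partitions by $\log\sum B_{\alpha\beta}^2\le\log r$.

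Suppose next that $\rho=|F|^2$. After a change of basis, which does not increase $r$, the $g_s$ are orthonormal. The marginal density of $x$ is then $p=\sum_s|f_s|^2$, and $\nu=r^{-1}\sum_s|g_s|^2$ is a density. Cauchy–Schwarz gives $\rho\le r\,p\otimes\nu$. The mutual information is therefore at most $\mathrm{KL}(\rho\|p\otimes\nu)\le\log r$. □

### A.3. Proof of Lemma 3.3

We recall the standard induction [18, Section 15.4], which uses only that the cut weight $f$ is symmetric and submodular. Call the sites $i^*$ *terminals*. With one terminal there is nothing to prove.

Otherwise, let $A$ minimize $f$ among the sets that split the terminals, and fix a terminal $t\notin A$. Let $B$ be a minimum cut between two terminals of $A$, complemented if necessary so that $t\notin B$. Then $A\cup B$ splits the terminals, so $f(A\cup B)\ge f(A)$. Submodularity gives $f(A\cap B)\le f(B)$.

Thus contracting the complement of $A$ to one nonterminal site preserves the minimum cut weights between terminals of $A$. The same holds with the two sides exchanged. Apply induction to both contractions, and join the two terminals whose parts contain the contracted sites. The new edge has cut $A$, which is a minimum cut between its ends. The old edges keep their cuts.

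For any $i,j$, the cut of each edge $\tau$ on the path from $i$ to $j$ separates $i^*$ from $j^*$. Hence $c_{ij}\le c_\tau$. This is the optimality condition for a maximum spanning tree, so $\sum_\tau c_\tau=\kappa$. □

### A.4. Proof of Lemma 3.4

Let $s\le L$ be the common coordinate sum of $\mathcal C$, and put $t=(L-s)/m$. The *cell* of $z\in\prod_i\mathcal A_i$ is

$$\{u:\ z_i+t\le-2k_i\log u_i<z_i+t+1\ \text{ for all }i\in M\}.$$

The cells are disjoint. For $z\in\mathcal C$, the cell has $\pi$-mass $e^{-\lambda L}(1-e^{-\lambda})^m$, and $nu^{2\mathrm k}\le1$ on it. Let $\rho_{\mathcal C}$ be $\pi$ conditioned on the union of the cells of $\mathcal C$. By (2.1),

$$\mathrm{ELBO}_n(\rho_{\mathcal C})\ge-\lambda L+\log|\mathcal C|-C.$$

Given a nonzero network tensor $\Theta\ge0$, let $\tilde\Theta$ equal $\Theta(z)$ on the cell of $z$ and zero outside the cells. Both $\tilde\Theta\pi$ and $\tilde\Theta\sqrt\pi$ are network functions. After normalization, $\tilde\Theta\pi$ lies in $\mathcal Q_\pm$ and $\tilde\Theta^2\pi$ lies in $\mathcal Q_{\rm sq}$.

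For fixed $n$, the function $\log(\gamma_n/\pi)$ is bounded and there are finitely many cells. Hence both ELBOs converge to $\mathrm{ELBO}_n(\rho_{\mathcal C})$ as $\Theta\to1_{\mathcal C}$. If $\mathcal C$ is positive, then $\rho_{\mathcal C}$ itself lies in $\mathcal Q_+$. □

### A.5. Proof of Lemma 3.5

We construct one positive semidefinite form for each part of the Gomory–Hu partition. These forms contain terms that no single site can compute, but such terms cancel between neighboring parts. The use of disjoint paths to certify generic rank in Step 2 follows the idea of Linial, Lovász and Wigderson [19].

Apply Lemma 3.3 with weights $(a,T)$. Let $\delta_\tau\subseteq\hat E$ be the set of unit bonds crossing $A_\tau$, so that $|\delta_\tau|=c_\tau$. For $e\in\hat E$, let $\mathcal T_e$ be the smallest subtree of $\mathcal T$ containing every $i$ with $e\cap W_i\ne\emptyset$. Then $e\in\delta_\tau$ if and only if $\tau$ is an edge of $\mathcal T_e$. Put

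$$E_i=\{e\in\hat E:\ i\in\mathcal T_e\}.$$

The set $E_i$ contains $\partial v$ for each $v\in W_i$, and it contains $\delta_\tau$ for each tree edge $\tau$ at $i$. Let $\Gamma_i$ be the graph on $E_i$ obtained by making each of these sets a clique.

**Step 1: disjoint paths.** For $\tau=ij$, we claim that $\Gamma_i$ contains $c_\tau$ vertex-disjoint paths from $D_i$ to $\delta_\tau$. Paths with one vertex are allowed.

For each component of $\mathcal T-i$, contract the union of its parts to one site. The bonds not contained in a contracted site are exactly those of $E_i$. The bonds of $E_i$ at the site behind a tree edge $\tau'$ are exactly $\delta_{\tau'}$.

Suppose $S\subseteq E_i$ meets every path from $D_i$ to $\delta_\tau$. Then the site behind $\tau$ cannot be reached from $i^*$ through bonds outside $S$. Undoing the contractions, the reachable sites form a set that contains $i^*$, omits $j^*$, and has all its crossing bonds in $S$. Thus $|S|\ge c_\tau$, and Menger's theorem proves the claim.

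**Step 2: generic matrices.** Introduce a symmetric matrix of variables $P_v$, indexed by $\partial v$, for each site $v$ of the extended network. Introduce another, $P_\tau$, indexed by $\delta_\tau$, for each tree edge $\tau$. Extend these matrices by zero. For $\tau=ij$, choose signs $s_{i\tau}=-s_{j\tau}\in\{\pm1\}$. Define the $E_i\times E_i$ matrices

$$B_i=\mathrm{Id}+\sum_{v\in W_i}P_v+\sum_{\tau\ni i}s_{i\tau}P_\tau.$$

Fix $i$ and $\tau\ni i$. Let $D_{i\tau}\subseteq D_i$ be the set of starting points of the paths in Step 1. Their endpoints exhaust $\delta_\tau$. The minor of the adjugate of $B_i$ with rows $\delta_\tau$ and columns $D_{i\tau}$ is a polynomial in the variables.

This polynomial is nonzero. Indeed, some assignment makes $B_i$ equal to the identity minus one third of the adjacency matrix of the union of the paths. By the Neumann series, $B_i^{-1}$ is then positive between vertices of the same path and zero between different paths. The submatrix in question is therefore diagonal and invertible, up to a permutation.

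The product of these polynomials over all pairs $(i,\tau)$ is nonzero. Choose a rational point at which it does not vanish, close enough to the origin that every $B_i$ is positive definite. With $G_i=B_i^{-1}$, every submatrix $G_i[\delta_\tau,D_i]$ now has full row rank.

**Step 3: the quadratic form.** Define

$$Q^{(i)}(y)=y_{E_i}^{\mathsf T}B_i\,y_{E_i}-y_{D_i}^{\mathsf T}\,G_i[D_i,D_i]^{-1}\,y_{D_i}.$$

Expanding shows that $Q^{(i)}(y)=r^{\mathsf T}B_ir$, where

$$r=y_{E_i}-G_i[E_i,D_i]\,G_i[D_i,D_i]^{-1}y_{D_i}.$$

Hence $Q^{(i)}(y)\ge0$, with equality exactly when $y_{E_i}$ lies in the column space $K_i$ of $G_i[E_i,D_i]$. The space $K_i$ has dimension $T$ and restricts onto $\mathbb R^{D_i}$. By Step 2, it also restricts onto $\mathbb R^{\delta_\tau}$ for each $\tau\ni i$.

Let $Q=\sum_iQ^{(i)}$. The matrices $P_\tau$ cancel in this sum. What remains are squares of single variables, the forms $P_v$, and forms in $y_{D_i}$. This proves property 1. Moreover,

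$$K=\{y:\ y_{E_i}\in K_i\ \text{ for all }i\}.$$

**Step 4: the kernel.** Root $\mathcal T$ at any $i$, and choose $y_{E_i}\in K_i$ freely. Visit the other vertices with parents before children. Let $j$ be the current vertex and $\tau$ the edge to its parent. Since each $\mathcal T_e$ is connected, the coordinates of $E_j$ that have already been assigned are exactly $\delta_\tau$. Whatever their values, the extensions to an element of $K_j$ form a nonempty affine space of dimension $T-c_\tau$.

Consequently

$$\dim K=T+\sum_\tau(T-c_\tau)=mT-\kappa(a,T),$$

and every element of $K_i$ extends to an element of $K$. The root was arbitrary, so properties 2 and 3 follow. □

### A.6. Proof of Lemma 3.6

For $T=0$, take the code $\{0\}$. Assume from now on that $T\ge2$. Constants may depend on $(a,T)$ but not on $q$.

**Assertion 1.** Give dimension one to the bonds with $a_e=0$ and delete them. The function $\kappa$ is additive over the connected components that remain, and codes on different components combine by Cartesian product. Components with at most one critical site are trivial. We may therefore assume that the network is connected, that every $a_e\ge1$, and that $m\ge2$.

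*A large solution set.* Take $Q$ and $K$ from Lemma 3.5. Choose $\mathcal B\subseteq\hat E$ such that $y\mapsto y_{\mathcal B}$ is an isomorphism from $K$ to $\mathbb R^{\mathcal B}$. Since $K$ is rational, it is the column space of an integer $\hat E\times\mathcal B$ matrix $\Lambda$ with $\Lambda[\mathcal B,\mathcal B]=g\,\mathrm{Id}$ for some integer $g\ge1$. Put $\Lambda_i=\Lambda[D_i,\mathcal B]$. By property 3, $\Lambda_i^{\mathsf T}$ is injective.

For $x=(x_i)_{i\in M}$ with $x_i\in\{0,\dots,q-1\}^{D_i}$, let

$$s(x)=\sum_i\Lambda_i^{\mathsf T}x_i\in\mathbb Z^{\mathcal B}.$$

We have $\|s(x)\|_\infty\le C_1q$ for an integer $C_1\ge1$. By the pigeonhole principle and property 2, some fiber $\mathcal X=\{x:s(x)=s^0\}$ satisfies

$$|\mathcal X|\ge q^{mT}(3C_1q)^{-\dim K}\ge q^{\kappa(a,T)}/C.$$

*Its indicator is a limit of network tensors.* Define the polynomial

$$p(t)=\prod_{\nu\in\mathbb Z,\ 0<|\nu|\le2C_1q}\frac{t-2^\nu}{1-2^\nu}=\sum_{j=0}^{4C_1q}p_jt^j.$$

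Then

$$1_{\mathcal X}(x)=\prod_{e\in\mathcal B}p\big(2^{s_e(x)-s_e^0}\big)=\sum_{\omega\in\{0,\dots,4C_1q\}^{\mathcal B}}\ \prod_{e\in\mathcal B}p_{\omega_e}2^{-\omega_es_e^0}\prod_{i\in M}2^{\langle\Lambda_i\omega,x_i\rangle}.\tag{A.2}$$

For $e\in\mathcal B$, set $\phi_e(gj)=p_j2^{-js_e^0}$ for $0\le j\le4C_1q$, and set $\phi_e=0$ at all other integers. Choose an integer $C_2$ such that $\|\Lambda\omega\|_\infty\le C_2q$ for every $\omega$ in (A.2). For $\varepsilon>0$, define

$$\Theta_\varepsilon(x)=\sum_{y\in\mathbb Z^{\hat E},\ \|y\|_\infty\le C_2q}\varepsilon^{Q(y)}\prod_{e\in\mathcal B}\phi_e(y_e)\prod_{i\in M}2^{\langle y_{D_i},x_i\rangle}.$$

As $\varepsilon\to0$, only terms with $y\in K$ and $y_{\mathcal B}=g\omega$ survive. These are the terms $y=\Lambda\omega$, so $\Theta_\varepsilon\to1_{\mathcal X}$ by (A.2).

By property 1, the summand factors over the sites of the extended network. Merge $i^*$ into $i$ by summing over $y_{D_i}$ inside the core at $i$. This exhibits $\Theta_\varepsilon$ as a network tensor on the original network, with dimensions $(2C_2q+1)^{a_e}$.

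*Nonnegativity.* Add the constant $\|\Theta_\varepsilon-1_{\mathcal X}\|_\infty$ to $\Theta_\varepsilon$. The result is nonnegative and has the same limit.

This costs one extra symbol on each bond. Let a core vanish when some but not all of its bonds carry the extra symbol. By connectedness, the only new term in (2.2) is the one in which every bond carries it. The cores can give that term any constant value.

*Passing to a code.* We use a generic projection to the real line, as in [20]. Let $\theta$ be uniform on $[-N,N]^{\mathcal B}$, where $N=C_3q^{T-1}$. For nonzero $\zeta\in\mathbb Z^{D_i}$, injectivity of $\Lambda_i^{\mathsf T}$ gives

$$\mathbb P\big(|\langle\theta,\Lambda_i^{\mathsf T}\zeta\rangle|<1\big)\le\frac1{N\|\Lambda_i^{\mathsf T}\zeta\|_\infty}\le\frac C{N\|\zeta\|_\infty}.$$

Because $T\ge2$, the sum of $1/\|\zeta\|_\infty$ over $0<\|\zeta\|_\infty<q$ is at most $Cq^{T-1}$. For large $C_3$, a union bound provides one $\theta$ that avoids all these events for all $i$.

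For this $\theta$, the maps $x_i\mapsto\langle\theta,\Lambda_i^{\mathsf T}x_i\rangle$ send distinct points of $\{0,\dots,q-1\}^{D_i}$ to points at distance at least one in $[-Cq^T,Cq^T]$. On $\mathcal X$ their sum is the constant $\langle\theta,s^0\rangle$. After a translation, the image of $\mathcal X$ is the required approximable code.

**Assertion 2.** The packing step below is the hypergraph form of the Tutte–Nash-Williams theorem [21]. We derive it from the defect form of Rado's theorem [22]. That theorem says that, in a matroid with rank function $\mathrm{rk}$, the largest independent partial transversal of a finite family $(S_f)_{f\in\mathcal F}$ has size

$$\min_{J\subseteq\mathcal F}\Big\{\mathrm{rk}\Big(\bigcup_{f\in J}S_f\Big)+|\mathcal F\setminus J|\Big\}.$$

Use the graphic matroid of $T$ disjoint copies of the complete graph on $M$. Let $\mathcal F$ be the set of nonpendant unit bonds, and let $S_f$ consist of all copies of the pairs in $f\cap M$. Given $J$, let $\Pi$ be the partition of $M$ into the components generated by the sets $f\cap M$ with $f\in J$. The rank above equals $T(m-|\Pi|)$. No member of $J$ crosses $\Pi$, so $|\mathcal F\setminus J|\ge a(\delta(\Pi))$.

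We thus obtain $T$ forests on $M$ with at least $\kappa_+(a,T)$ edges in total. Each edge is assigned to its own unit bond, which contains both of its ends.

Orient one of the forests, and put a flow from $\{0,\dots,q-1\}$ on each edge. Let $z_i$ be $m(q-1)$ plus the net inflow at $i$. The sum of the $z_i$ is constant, and $z$ determines the flow by successive removal of leaves. These vectors form a $2mq$-code whose size is $q$ to the number of edges. The code is positive: each assigned unit bond carries its flow, and the core at $i$ is the indicator of the equation defining $z_i$. The product of the $T$ codes proves the assertion.

**Assertion 3.** For $1\le t\le T$, consider the subforest of bonds with $a_e\ge t$. Let $\Pi_t$ be the partition of $M$ induced by its components. We have $c_{ij}\ge t$ exactly when $i$ and $j$ share a block of $\Pi_t$. A tree on $M$ has at most $m-|\Pi_t|$ such edges, so

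$$\kappa(a,T)\le\sum_{t=1}^T(m-|\Pi_t|).$$

By the pigeonhole principle, some choice of sums over the blocks of $\Pi_t$ is attained by at least $q^m/(mq)^{|\Pi_t|}$ vectors in $\{0,\dots,q-1\}^M$. These vectors form a $q$-code.

This code is positive, with dimension at most $mq$ on the subforest and one elsewhere. To see this, root each component and let each bond carry the sum of the coordinates below it. Each core checks one addition, and each root checks the prescribed total. The product of these codes over $t$ proves the assertion. □
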